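# A SHORT PROOF OF CORRECTED FRITZ JOHN CONDITIONS FOR MULTIOBJECTIVE VARIATIONAL PROBLEMS INVOLVING SECOND ORDER DERIVATIVES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Fritz John theorem of Husain, Ahmed and Mattoo for multiobjective variational problems is shown to be false as printed. A corrected form, with measures as multipliers, is proved under a closed range hypothesis by one iteration and one separation. Under a rank condition the multipliers are continuous functions satisfying the printed Euler equation. Karush-Kuhn-Tucker conditions follow for normal solutions, weak duality under invexity, and strong duality under both. Converse duality is proved under invexity, a closed range hypothesis and an integrated form of the original nondegeneracy condition.

AMS Mathematics Subject Classification: 90C29, 90C46, 49K21.

Key words and phrases: Multiobjective variational problem; efficiency; Fritz John conditions; Wolfe duality; invexity.

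## 1. Introduction

A constrained problem of the calculus of variations can be treated as a mathematical program in a space of arcs. Mond and Hanson [14] developed Wolfe duality from this point of view, and Bector and Husain [2] passed to several objectives. Husain and Jabeen [9] admitted second derivatives of the arc. Husain, Ahmed and Mattoo [8] then combined the two extensions. Their main result is a Fritz John theorem [8, Theorem 1], which is the basis of their Karush-Kuhn-Tucker conditions and their strong and converse duality. They prove it by forming one scalar problem for each objective, quoting the multiplier rule of [9] for each, and adding.

That theorem cannot be proved as printed. It asserts the existence of piecewise smooth multipliers which do not all vanish at any point of the interval. Example 1 below has no nontrivial integrable multipliers, and in Example 2 the multipliers must all vanish somewhere. The printed hypothesis on the equality constraint also omits to say that the range of its derivative is closed, and Example 3 shows that this is needed. That singular multipliers occur for nonregular constraints is well known in optimal control [1, 4].

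Our purpose is to give a short and complete proof of the theorem with these three points corrected. We also recover function multipliers under a rank condition of the classical kind [7]. The usual route to such results [3, 5] describes the tangent space of the equality constraint, separates the linearized cones, and identifies the annihilator of a kernel. When the constraints are posed in $L^\infty$, finitely additive multipliers must then be removed. We need neither these steps nor scalarization. A single separation gives all the multipliers, with their signs and complementary slackness, and a matrix inversion gives their regularity. From functional analysis we use only the open mapping, Hahn-Banach and Riesz representation theorems.

The saving lies in the arrangement, and we claim neither Lemma 1 nor its ingredients as new. The iteration is that of Lyusternik and Graves [3, 6]. The passage to a nonsmooth penalty follows Ioffe [10], and the use of a compact family of inequalities goes back to John [11]. The closest work in method that we know is that of Magaril-Il'yaev [12], who derives a multiplier rule on cones from Newton's method and separation.

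## 2. Notation and invexity

Let $I=[a,b]$ and $D=d/dt$. Let $X$ be the Banach space of arcs $x\in C^2(I,R^n)$ with
$$x(a)=x(b)=0,\qquad \dot x(a)=\dot x(b)=0 .$$
Arcs with jumps in $\ddot x$ are treated in Remark 1.

For a continuously differentiable function $\phi(t,x,\dot x,\ddot x)$, write $\phi[x]$ for its value along the arc $x$. The partial derivatives of $\phi$ are uniformly continuous on compact sets. Hence $x\mapsto\phi[x]$ is a $C^1$ map of $X$ into the continuous functions, with derivative
$$\phi'v=\phi_xv+\phi_{\dot x}\dot v+\phi_{\ddot x}\ddot v .$$

Inequalities between vectors are componentwise, and $e=(1,\dots,1)^T$. A vector $r$ *dominates* $s$ if $r\le s$ and $r\ne s$. All measures are finite Borel measures.

**Definition 1** (Invexity, after [8, 13]). A differentiable functional $\Theta$ on $X$ is invex at $u$ with respect to $\eta$ if $\eta(x,u)\in X$ and $\Theta(x)-\Theta(u)\ge\Theta'(u)\eta(x,u)$ for all $x\in X$.

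## 3. Variational problem and optimality conditions

Let $f,g,h$ be continuously differentiable, with values in $R^p,R^m,R^k$. Either constraint may be absent in the following problem.

(VPE) Minimize $F(x)=\int_I f[x]\,dt$ over $x\in X$, subject to $g[x]\le0$ and $h[x]=0$ on $I$.

A feasible $\bar x$ is *efficient* if $F(x)$ dominates $F(\bar x)$ for no feasible $x$. In this section the derivatives of $F,f,g,h$ are taken at $\bar x$.

**Definition 2** (Multiplier). A multiplier at $\bar x$ is a nonzero triple $(\lambda,\mu,\nu)$, where $0\le\lambda\in R^p$, $\mu\ge0$ is an $R^m$-valued measure and $\nu$ is an $R^k$-valued measure on $I$, such that
$$\lambda^TF'v+\int_I(g'v)^Td\mu+\int_I(h'v)^Td\nu=0\quad(v\in X),\tag{1}$$
$$\int_I g[\bar x]^Td\mu=0.\tag{2}$$

**Definition 3** (Rank condition). The arc $\bar x$ satisfies the rank condition if, for each $t\in I$, the rows of $h_{\ddot x}(t)$ together with the rows $g^j_{\ddot x}(t)$ for which $g^j[\bar x](t)=0$ are linearly independent.

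**Lemma 1.** *Let $E,B$ be Banach spaces and $T$ a nonempty compact metric space. Let $\Phi:E\to C(T)$ and $H:E\to B$ be $C^1$, with $\Phi(\bar x)\le0$ and $H(\bar x)=0$. Suppose that $A=H'(\bar x)$ has closed range, and that no $x$ near $\bar x$ satisfies both $H(x)=0$ and $\max\Phi(x)<0$. Then there are a measure $\rho\ge0$ on $T$ and $\beta\in B^*$, not both zero, with*
$$\langle\rho,\Phi'(\bar x)v\rangle+\langle\beta,Av\rangle=0\quad(v\in E),\qquad\langle\rho,\Phi(\bar x)\rangle=0 .$$

*Proof.* If $AE\neq B$, take $\rho=0$ and a nonzero $\beta$ annihilating the closed subspace $AE$. Otherwise, by the open mapping theorem, there is $c>0$ such that each $w\in B$ has a preimage of norm at most $c\|w\|$. Choose a ball of radius $\delta$ about $\bar x$ on which the last hypothesis holds, $\|H'-A\|\le1/(2c)$, and $\Phi$ has a Lipschitz constant $\ell$.

Let $\|x_0-\bar x\|+2c\|H(x_0)\|<\delta$. Put $x_{j+1}=x_j-d_j$, where $Ad_j=H(x_j)$ and $\|d_j\|\le c\|H(x_j)\|$. As long as the iterates lie in the ball, the mean value inequality gives
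$$\|H(x_{j+1})\|=\|H(x_j-d_j)-H(x_j)+Ad_j\|\le\tfrac12\|H(x_j)\| .$$
By induction the steps have total length at most $2c\|H(x_0)\|$. So the iterates stay in the ball and converge to a zero of $H$ in it. At this zero $\max\Phi\ge0$, whence $\max\Phi(x_0)+2c\ell\|H(x_0)\|\ge0$. With
$$\Psi=(\Phi,H),\qquad N(\varphi,w)=\max\varphi+2c\ell\|w\|,$$
this says that $N(\Psi(x))\ge0$ for all $x$ near $\bar x$.

The function $N$ is sublinear and Lipschitz, and $N(\Psi(\bar x))\le0$. For $v\in E$ and $s\downarrow0$ we therefore have
$$0\le N(\Psi(\bar x+sv))\le(1-s)N(\Psi(\bar x))+sN\big(\Psi(\bar x)+\Psi'(\bar x)v\big)+o(s).$$
Thus the affine subspace $\Psi(\bar x)+\Psi'(\bar x)E$ misses the nonempty open convex cone $\{N<0\}$. Separate them by a nonzero functional $(\rho,\beta)$, nonpositive on the cone and nonnegative on the affine subspace.

The cone contains $(\varphi,0)$ whenever $\varphi<0$, so $\rho\ge0$. A linear functional bounded below on an affine subspace vanishes on its directions, which is the first identity. Finally $\langle\rho,\Phi(\bar x)\rangle\ge0$, and equality holds because $\Phi(\bar x)\le0$. □

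**Theorem 1** (Fritz John Conditions). *Let $\bar x$ be efficient for (VPE), and let $h':X\to C(I,R^k)$ have closed range.*

(i) *There is a multiplier at $\bar x$.*

(ii) *If $\bar x$ satisfies the rank condition, every multiplier has the form $d\mu=y\,dt$, $d\nu=z\,dt$ with $y,z$ continuous. With $L=\lambda^Tf+y^Tg+z^Th$, the functions $L_{\ddot x}$ and $L_{\dot x}-DL_{\ddot x}$ are $C^1$ along $\bar x$, and*
$$L_x-D(L_{\dot x}-DL_{\ddot x})=0,\qquad y^Tg[\bar x]=0,\qquad(\lambda,y)\ge0\quad\text{on }I,\tag{3}$$
*with $(\lambda,y,z)\not\equiv0$. If $f_{\ddot x},g_{\ddot x},h_{\ddot x}$ are piecewise $C^1$ along $\bar x$, so are $y$ and $z$.*

*Proof.* (i) Let $T$ be the disjoint union of $p$ points and $m$ copies of $I$. Apply Lemma 1 with $E=X$ and
$$\Phi(x)=\big(F(x)-F(\bar x),\,g[x]\big),\qquad H(x)=h[x].$$
An arc with $H(x)=0$ and $\max\Phi(x)<0$ would contradict efficiency. Writing $\rho=(\lambda,\mu)$ and $\beta=\nu$ gives (1) and (2).

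(ii) Put $dA_0=f_x^T\lambda\,dt+g_x^Td\mu+h_x^Td\nu$. Define $dA_1$ and $dA_2$ in the same way from the derivatives in $\dot x$ and $\ddot x$. In (1) insert $\dot v(t)=\int_a^t\ddot v\,ds$ and $v(t)=\int_a^t(t-s)\ddot v\,ds$. Fubini's theorem gives
$$\int_I\ddot v^T(dA_2+S\,ds)=0,\qquad S(s)=\int_{[s,b]}dA_1(t)+\int_{[s,b]}(t-s)\,dA_0(t).$$
Here $\ddot v$ is any continuous function with $\int_I\ddot v\,ds=\int_Is\ddot v\,ds=0$. Hence $dA_2=P\,ds$, where $P(s)=c_0+c_1s-S(s)$ is bounded and $c_0,c_1$ are constant vectors.

Fix $t_0$. Let $M(t)$ consist of the rows of $h_{\ddot x}(t)$ and the rows $g^j_{\ddot x}(t)$ with $g^j[\bar x](t_0)=0$. Near $t_0$ these rows are independent, and by (2) the components of $\mu$ with other indices vanish. The remaining components $\omega$ of $(\mu,\nu)$, if any, satisfy $M^Td\omega=(P-f_{\ddot x}^T\lambda)\,dt$ there. Therefore
$$d\omega=(MM^T)^{-1}M\,(P-f_{\ddot x}^T\lambda)\,dt\quad\text{near }t_0.\tag{4}$$

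So $\mu$ and $\nu$ have densities $y$ and $z$, and consequently $P$ is continuous. By (4), $y$ and $z$ are continuous. Then $L_{\ddot x}=P$ is $C^1$, with
$$DL_{\ddot x}(s)=c_1+L_{\dot x}(s)+\int_s^bL_x\,dt .$$
This gives the first relation of (3), and the others follow from Definition 2. The last assertion is read off from (4). □

The relations (3) are (5)–(7) of [8], with the two differentiations nested. The pointwise condition (8) of [8] holds as well whenever $\lambda\neq0$.

**Remark 1.** Suppose that $\ddot{\bar x}$ has finitely many jumps. Cut $I$ at them and regard it as a disjoint union of closed intervals. Let $X$ consist of the $C^1$ arcs that satisfy the boundary conditions and are $C^2$ on each piece. Read continuity, measures and the hypotheses piece by piece. The proof is unchanged.

We next show that each correction is necessary. In all three examples $p=1$ and $\bar x=0$.

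**Example 1** (Functions do not suffice). On $[0,1]$, minimize $\int x\,dt$ subject to $-tx\le0$. Feasible arcs are nonnegative, so $\bar x$ is optimal. The Euler equation reads $\lambda=t\,y(t)$. If $y$ is integrable, in particular if it is piecewise smooth, this forces $\lambda=0$ and $y=0$ almost everywhere. Thus Theorem 1 and Proposition 1 of [8] fail. Our Theorem 1 holds with $\lambda=0$ and $\mu$ the unit mass at $0$.

**Example 2** (Nontriviality is not pointwise). On $[0,2\pi]$, minimize $\int x_2\,dt$ subject to $\ddot x_1+x_1-x_2^2\sin t=0$. Multiplying the constraint by $\sin t$ and integrating gives $\int x_2^2\sin^2t\,dt=0$. Hence $x_2=0$, and $\bar x$ is optimal. The rank condition holds. The range of $h'$ consists of the functions orthogonal to $\sin t$ and $\cos t$, so it is closed. The Euler equations are $\lambda=0$ and $\ddot z+z=0$, and every such $z$ has a zero in $I$.

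**Example 3** (Closedness cannot be omitted). On $[-1,1]$, minimize $\int x_2\,dt$ over $C^2$ arcs subject to $t\ddot x_1-\dot x_1-t^2x_2=0$. A feasible arc has $\dot x_1(0)=0$. So $\dot x_1/t$ is continuous, vanishes at $\pm1$, and has derivative $x_2$ for $t\ne0$. Hence $\int x_2\,dt=0$, and $\bar x$ is optimal.

Varying $x_2$ in (1) gives $\lambda\,dt=t^2d\nu$ on $(-1,1)$. Since $\nu$ is finite, $\lambda=0$ and $\nu$ is carried by $\{-1,0,1\}$. Varying $x_1$ gives
$$\nu\{1\}\ddot v_1(1)-\nu\{-1\}\ddot v_1(-1)-\nu\{0\}\dot v_1(0)=0,$$
so $\nu=0$. There is no multiplier.

Call $\bar x$ *normal* if, for each $r=1,\dots,p$, it has a multiplier with $\lambda_r>0$. The normality assumed in [8, Theorem 2] is the case where these multipliers are functions.

**Theorem 2** (Karush-Kuhn-Tucker Conditions). *Let $\bar x$ be efficient for (VPE).*

(i) *If $\bar x$ is normal, it has a multiplier with $\lambda>0$. This multiplier is given by functions if those in the definition of normality are.*

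(ii) *The solution $\bar x$ is normal if $h'$ is onto and, for each $r$, some $v_r\in X$ satisfies $h'v_r=0$, $g[\bar x]+g'v_r<0$ on $I$, and $F_i'v_r<0$ for all $i\ne r$.*

*Proof.* For (i), add the $p$ multipliers, as in [8]. For (ii), take the multiplier of Theorem 1 and suppose that $\lambda_r=0$. Adding (2) to (1) with $v=v_r$ gives
$$\sum_{i\ne r}\lambda_iF_i'v_r+\int_I(g[\bar x]+g'v_r)^Td\mu=0 .$$
Hence $\lambda=0$ and $\mu=0$. Then $\nu$ annihilates the range of $h'$, so $\nu=0$, a contradiction. □

## 4. Wolfe type duality

Let (VP) denote (VPE) without the equality constraint, and put
$$\Lambda(x)=\lambda^TF(x)+\int_Ig[x]^Td\mu .$$

(WD) Maximize $W(u,\mu)=F(u)+\big(\int_Ig[u]^Td\mu\big)e$ over $u\in X$, $\lambda$ and $\mu$, subject to
$$\Lambda'(u)=0,\qquad\mu\ge0,\qquad\lambda>0,\qquad e^T\lambda=1 .$$

The dual of [8] is the restriction to $d\mu=y\,dt$ with $y$ piecewise smooth, where integration by parts turns $\Lambda'(u)=0$ into the Euler equation. The next two theorems also hold for that restriction, with normality understood as in [8].

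We say that *invexity holds* at $(u,\mu,\lambda)$ if both terms of $\Lambda$ are invex at $u$ with respect to one $\eta$.

**Theorem 3** (Weak Duality). *Let $x$ be feasible for (VP), and let $(u,\mu,\lambda)$ be feasible for (WD). If invexity holds there, $F(x)$ does not dominate $W(u,\mu)$.*

*Proof.* Invexity and $\Lambda'(u)=0$ show that $u$ minimizes $\Lambda$ on $X$. Hence
$$\lambda^TF(x)\ge\Lambda(x)\ge\Lambda(u)=\lambda^TW(u,\mu).$$
Since $\lambda>0$, the assertion follows. □

**Theorem 4** (Strong Duality). *If $\bar x$ is efficient and normal for (VP), some $(\bar x,\bar\mu,\bar\lambda)$ is feasible for (WD) with $W(\bar x,\bar\mu)=F(\bar x)$. It is efficient for (WD) if invexity holds at all dual feasible points.*

*Proof.* Divide the multiplier of Theorem 2(i) by $e^T\lambda$. Then (1) gives feasibility, (2) gives equality of the values, and Theorem 3 gives efficiency. □

The converse theorem of [8] leaves a Banach space unspecified and relies on the printed Fritz John theorem. We prove a version in which its pointwise hypothesis $(H_3)$ is replaced by an integrated one. We do not claim the version with $(H_3)$ in general; Remark 2 recovers it in the regular case.

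Let $U\subset X$, $Y\subset C(I,R^m)$ and $B\subset L^1(I,R^n)$ be continuously embedded Banach spaces, with $Y$ containing the smooth functions. Assume that the Euler expression of $L=\lambda^Tf+y^Tg$ defines a $C^1$ map $\psi:U\times Y\times R^p\to B$, so that
$$\Lambda'(u)v=\int_I\psi(u,y,\lambda)^Tv\,dt\quad(v\in X).$$
Restrict (WD) to $u\in U$ and $d\mu=y\,dt$ with $y\in Y$. Write $J$ for $\psi_u$ at $(\bar u,\bar y,\bar\lambda)$. The integrated hypothesis is the following.

(H) If $\beta\in B^*$ and $\varphi\in B$ satisfy $\langle\beta,Jv\rangle=\int_I\varphi^Tv\,dt$ for all $v\in U$, and $\langle\beta,\varphi\rangle=0$, then $\beta=0$.

**Theorem 5** (Converse Duality). *Let $(\bar u,\bar y,\bar\lambda)$ be efficient for this dual. Suppose that at this point $\psi'$ has closed range, and that invexity and (H) hold. Then $\bar u$ is efficient for (VP), and the objective values agree.*

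*Proof.* Apply Lemma 1 on $U\times Y\times\{\kappa:e^T\kappa=0\}$ at $(\bar u,\bar y,0)$, with
$$\Phi=\big(W(\bar u,\bar y)-W(u,y),\,-y\big),\qquad H=\psi(u,y,\bar\lambda+\kappa).$$
Since $\psi$ is linear in $(y,\lambda)$, the derivative $\psi'$ annihilates $(0,\bar y,\bar\lambda)$. Thus the condition $e^T\kappa=0$ does not change its range.

We obtain $\rho=(\alpha,\xi)\ge0$ and $\beta$, not both zero, with $\int_I\bar y^Td\xi=0$. Put $s=e^T\alpha$ and $\bar\kappa=\alpha-s\bar\lambda$, so that $e^T\bar\kappa=0$. Put also $\varphi=\psi(\bar u,0,\bar\kappa)$. Because $\Lambda'(\bar u)=0$, the first identity of the lemma reads
$$\langle\beta,Jv+\psi(\bar u,w,\kappa)\rangle=\int_I\varphi^Tv\,dt+s\int_Iw^Tg[\bar u]\,dt+\int_Iw^Td\xi .$$
The choices $(v,w,\kappa)=(v,0,0)$ and $(0,0,\bar\kappa)$ give the premises of (H), so $\beta=0$. The choice $(0,w,0)$ then gives $d\xi=-s\,g[\bar u]\,dt$.

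Here $s>0$, since otherwise $\alpha,\xi,\beta$ would all vanish. Hence $g[\bar u]\le0$ and $\int_I\bar y^Tg[\bar u]\,dt=0$. So $\bar u$ is feasible with $F(\bar u)=W(\bar u,\bar y)$, and Theorem 3 gives efficiency. □

**Remark 2.** Let $f,g$ be $C^4$, and take $U=X\cap C^4$, $Y=C^2$ and $B=C(I,R^n)$. Suppose that invexity holds and that $L_{\ddot x\ddot x}$ is nonsingular along $\bar u$. Then the closed range hypothesis and (H) both follow from the pointwise condition
$$\sigma\in U,\quad\sigma^TJ\sigma\equiv0\quad\Longrightarrow\quad\sigma=0 .$$
This is $(H_3)$ of [8] with its missing fourth order term restored, and it is required only for $\sigma\in U$.

Indeed, this condition makes $J$ injective. Since $J$ is a nonsingular fourth order system with $4n$ boundary conditions, it is then onto. The form $Q(v_1,v_2)=\int_Iv_2^TJv_1\,dt$ is the second variation of $\Lambda$ at its minimizer $\bar u$, so it is symmetric and nonnegative.

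Given $\beta$ and $\varphi$ as in (H), write $\varphi=Jv_0$. Then $Q(v_0,v_0)=\langle\beta,\varphi\rangle=0$. Hence $Q(v_0,\cdot)=0$, and so $\varphi=0$. Thus $\beta$ annihilates $JU=B$.

## 5. Natural boundary values

If the end conditions are dropped, take $X=C^2(I,R^n)$. Theorems 1–4 hold with the same proofs, except that the proof of Theorem 1(ii) uses only those $v$ with the former end conditions. Integrating (1) by parts for general $v$ then adds to (3) the conditions
$$L_{\ddot x}=0,\qquad L_{\dot x}-DL_{\ddot x}=0\qquad\text{at }t=a\text{ and }t=b .$$

## 6. Nonlinear programming

For a multiobjective program in $R^n$, the set $T$ is finite and every range is closed. Lemma 1 then gives the usual Fritz John conditions, and the proofs of Section 4 give Wolfe duality under the corresponding hypotheses. For $C^2$ data, (H) says that the Hessian $J$ of the Lagrangian satisfies $\beta^TJ\beta\ne0$ for all $\beta\ne0$.

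## REFERENCES

1. J. A. Becerril and K. L. Cortez, *Nondegeneracy conditions for control problems with nonregular mixed constraints*, arXiv:2608.13834 (2026).
2. C. R. Bector and I. Husain, *Duality for multiobjective variational problems*, J. Math. Anal. Appl. **166** (1992).
3. A. V. Dmitruk, A. A. Milyutin and N. P. Osmolovskii, *Lyusternik's theorem and the theory of extrema*, Russian Math. Surveys **35**(6) (1980), 11–51.
4. A. V. Dmitruk and N. P. Osmolovskii, *Local minimum principle for an optimal control problem with a nonregular mixed constraint*, arXiv:2202.01707 (2022).
5. A. Ya. Dubovitskii and A. A. Milyutin, *Extremum problems in the presence of restrictions*, USSR Comput. Math. Math. Phys. **5**(3) (1965), 1–80.
6. L. M. Graves, *Some mapping theorems*, Duke Math. J. **17** (1950), 111–114.
7. M. R. Hestenes, *Calculus of Variations and Optimal Control Theory*, Wiley, New York (1966).
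8. I. Husain, A. Ahmed and R. G. Mattoo, *Optimality criteria and duality for multiobjective variational problems involving higher order derivatives*, J. Appl. Math. Inform. **27** (2009).
9. I. Husain and Z. Jabeen, *On variational problems involving higher order derivatives*, J. Appl. Math. Comput. (2005), 433–455.
10. A. D. Ioffe, *Necessary and sufficient conditions for a local minimum. 1: A reduction theorem and first order conditions*, SIAM J. Control Optim. **17** (1979), 245–250.
11. F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant, Interscience, New York (1948), 187–204.
12. G. G. Magaril-Il'yaev, *The Lagrange principle for smooth problems with constraints on a cone* (in Russian), Vladikavkaz. Mat. Zh. **7**(4) (2005).
13. B. Mond, S. Chandra and I. Husain, *Duality for variational problems with invexity*, J. Math. Anal. Appl. **134** (1988), 322–328.
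14. B. Mond and M. A. Hanson, *Duality for variational problems*, J. Math. Anal. Appl. **18** (1967), 355–364.
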